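# Ensembles Are Easier: Learning Smallest Interpretable Models When Each Class Is a Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing a smallest decision tree, decision set, decision list, binary decision diagram, or ensemble is fixed-parameter tractable in the model size plus the largest distance between examples of *different* classes. We ask what happens if only the distance between examples of the *same* class is bounded. We prove a dichotomy for all model types with a few natural properties. The problem is fixed-parameter tractable if models of size $O(r)$ can correct $r$ errors in a repeated bit, and it is W[1]-hard otherwise. Consequently, smallest ensembles can still be computed efficiently, whereas the problem becomes hard for single decision trees, sets, lists, and ordered or free diagrams. For these hard types, we also obtain almost optimal run-time exponents.

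## 1. Introduction

Decision trees (DTs), decision sets (DSs), decision lists (DLs), and binary decision diagrams (BDDs) are valued because a person can inspect them, an advantage that lasts only while they are small. Finding a model of size at most $s$ that agrees with given data is W[2]-hard parameterized by $s$. It becomes fixed-parameter tractable (FPT) after adding the parameter $\delta$, the largest number of features on which a positive and a negative example differ. This was shown for DTs by Ordyniak and Szeider [15], for tree ensembles by Komusiewicz et al. [9], and for all four model types and their ensembles by Ordyniak, Paesani, Rychlicki, and Szeider [14].

A small $\delta$ combines two assumptions: each class is a tight cluster, and the two clusters are close to each other. The first is a common assumption about data. The second is the opposite of what one hopes for in classification. We therefore ask: *is the first assumption enough?* That is, we replace $\delta$ by the largest number $\Delta$ of features on which two examples of the same class differ. We always have $\Delta\le 2\delta$, while $\delta$ is not bounded by any function of $\Delta$.

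The answer depends on the model type, and one quantity decides it. The *correction size* of a type is the size of a smallest model that recovers a bit from several copies, up to $r$ of which are wrong. We show that learning a smallest model is FPT parameterized by $s+\Delta$ if the correction size is $O(r)$, and W[1]-hard otherwise. Table 1 lists the consequences. In particular, the tractability results for ensembles in [14] extend from $\delta$ to $\Delta$, but those for single DTs, DSs, and DLs do not, unless FPT = W[1].

| model type | correction size | parameter $s+\Delta$ | exponent achieved | exponent excluded |
|---|---|---|---|---|
| DT | $2^{\Theta(r)}$ | W[1]-hard | $O(s/\log s)$ | $O(s^{1-\varepsilon})$ |
| DS, DL, ordered BDD, free BDD | $\Theta(r^2)$ | W[1]-hard | $O(\sqrt s)$ | $O(s^{1/2-\varepsilon})$ |
| BDD | $O(r\log^3 r)$ | see Corollary 11 | $O(\log^3 s)$ | |
| ensembles of any of these | $\Theta(r)$ | FPT | $O(1)$ | |

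Table 1: Our results. Exponent $x$ refers to run-time $2^{(s+\Delta)^{O(1)}}\|C\|^{x}$ on an instance of size $\|C\|$. The last column assumes Weak ETH (Section 8).

One algorithm gives all the upper bounds. It guesses by brute force which of the features separating the two clusters are used, and finds the other features by branching. The brute force is affordable for the following reason. If there are many separating features compared with the number of examples, then a random selection of them contains few errors on every example. Correcting those errors yields a small model, so the search stops early. The more cheaply a type corrects errors, the earlier the search stops.

Likewise, one reduction gives all the lower bounds. It adds more noise than any model within the size bound can correct, and so forces the model to select features that solve a subgraph problem.

For unrestricted BDDs, we do not determine which side of the dichotomy applies. We show that this is precisely the question of whether promise majority has branching programs of linear size.

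## 2. Related Work

*Parameterized Algorithms.* The closest work is [14], together with the algorithms in [9, 15] that it generalizes. The results for DTs have been extended to large domains [6], to data of small rank-width [5], and to trees that may misclassify a few examples [8]. Komusiewicz et al. [9] also show that tree ensembles can be exponentially smaller than trees. We are not aware of earlier work on the parameter $\Delta$, or of an earlier parameterization under which ensembles are tractable while their members are not.

*The Size of Majority.* Correcting errors in a repeated bit is a form of the *promise majority* problem; see Cook [3]. Our lower bound for free BDDs is the length–width argument of Moore and Shannon [13]. Unrestricted BDDs, also called branching programs, compute the majority of $n$ bits with size $O(n\log^3 n)$ [16] and need superlinear size for it [1]. We know of no superlinear lower bound for branching programs computing the promise version.

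*Techniques.* Branching on the features that distinguish a misclassified example from a reference example comes from [9, 14]. Fixing features to constants underlies the useful sets of [15]. Obtaining a small majority vote by sampling is familiar from boosting [7], and bounding an optimum in order to limit a brute-force search appears in [11]. The routing in Section 8 follows Marx [10]; Beneš networks were used for this purpose by Curticapean et al. [4].

## 3. Preliminaries

We write $[n]=\{1,\dots,n\}$ and mostly follow the notation of [14].

*Classification Instances.* A *classification instance* (CI) $C=(E,F,\mu)$ consists of a set $F$ of features, a set $E$ of examples $e:F\to\{0,1\}$, and labels $\mu:E\to\{0,1\}$. Its size is $\|C\|=|E||F|$. We assume that both labels occur. Let $\delta(e,e')$ be the set of features on which $e$ and $e'$ differ. Then $\delta$ is the maximum of $|\delta(e,e')|$ over pairs with different labels. We let $\Delta$ be the least positive integer with $|\delta(e,e')|\le\Delta$ for all pairs with equal labels.

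*Models.* A model $M$ has a positive integer size $\|M\|$ and a finite set $F(M)$ of features. From the values of these features it computes, in polynomial time, an output $0$, $1$, or "undefined". It is a *model for $C$* if $F(M)\subseteq F$ and $M(e)=\mu(e)$ for all $e\in E$.

*Decision Sets and Lists.* A *term* is a conjunction of literals. A DS is a set of terms with a default label $c$. It outputs $1-c$ if some term is satisfied and $c$ otherwise. Its size is the total number of literals plus one. A DL is a sequence of rules, each consisting of a term and a label, and outputs the label of the first satisfied term. Its size is the total number of literals plus the number of rules. We require the last term to be empty, which does not change the optimum for DLs or their ensembles.

*Decision Trees and Diagrams.* A DT is a rooted binary tree whose inner nodes test features and whose leaves carry labels. Its size is the number of leaves. A BDD is a rooted acyclic digraph with sinks $t_0$ and $t_1$, in which every other node tests a feature and has an outgoing 0-arc and 1-arc. Its size is the number of nodes. Both are evaluated by following the tests from the root. A BDD is *free* (an FBDD) if no path tests a feature twice. It is *ordered* (an OBDD) if, for some order of the features, the tests along every path are strictly increasing.

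*Ensembles.* An ensemble is a nonempty collection of models of one type, with repetitions allowed. It outputs $c$ if more than half of its members do, and is undefined otherwise. Its size is the sum of the members' sizes. We treat ensembles as model types in their own right. The six types above and their ensembles are the *standard types*.

*Considered Problems.* For a model type $\Gamma$, we study the following problem. Hardness statements refer to its decision version.

> **$\Gamma$-Minimum Model Size ($\Gamma$-MMS)**
>
> *Instance:* A CI $C$ and an integer $s$.
>
> *Task:* Output a smallest model of type $\Gamma$ for $C$, or report that there is none of size at most $s$.

Our reduction starts from the next problem.

> **Partitioned Subgraph Isomorphism (PSI)**
>
> *Instance:* A graph $H$ with $K$ edges and no isolated vertices, and an $N$-vertex graph $G$ with a vertex partition $(V_i)_{i\in V(H)}$.
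>
> *Question:* Are there vertices $v_i\in V_i$ with $v_iv_j\in E(G)$ for all $ij\in E(H)$?

PSI contains Multicolored Clique and is therefore W[1]-hard parameterized by $K$.

## 4. The Framework

We first describe the model types to which the dichotomy applies. Let $B_0,\dots,B_K$ be disjoint sets of features, and let $z_1,\dots,z_K$ be further features, called *addresses*. A *selector* for them is a model that agrees with

$$\bigvee_{y\in B_0}y\ \vee\ \bigvee_{j\in[K]}\Big(z_j\wedge\bigwedge_{x\in B_j}x\Big)$$

whenever at most one address has value 1. We call a type $\Gamma$ *regular* if there are computable nondecreasing functions $L$ and $h$ such that the following hold.

- **(P1)** Every model satisfies $|F(M)|\le\|M\|$.
- **(P2)** Features can be renamed injectively, negated, or replaced by constants in polynomial time, without leaving $\Gamma$ or increasing the size.
- **(P3)** The models of size at most $t$ with features in $[t]$ can be listed, up to isomorphism, in time $L(t)$.
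- **(P4)** Any choice of sets and $K$ addresses as above, with $n$ features in total, has a selector of size at most $n+h(K)$.

**Observation 1.** *The standard types are regular with $L(t)=(2t)^{O(t)}$ and $h(K)=K+2$. For DTs one can take $h(K)=1$.*

*Proof.* Property (P1) is immediate, as are renaming and negation. To substitute constants, delete satisfied literals and falsified terms, or bypass the nodes testing a fixed feature. For an ensemble, do this in every member. Property (P3) holds because each model in question has a description of $O(t\log 2t)$ bits.

For (P4), the displayed formula is a DS of size $n+1$. A DL of size $n+K+2$ starts with the $K$ terms containing an address, each with label 1. It continues with $\bigwedge_{y\in B_0}\neg y$ with label 0, and ends with the empty term with label 1.

A DT first tests the features of $B_0$ in turn and outputs 1 if one is set. It then tests the addresses in turn and, on finding $z_j=1$, evaluates the conjunction of $B_j$. Every feature labels one node, so there are $n+1$ leaves. Merging equally labeled leaves gives an OBDD of size $n+2$. For ensembles, use a single member. □

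A model $M$ is an *$r$-corrector* if, for each $c\in\{0,1\}$, it outputs $c$ whenever all but at most $r$ of its features have value $c$. The *correction size* $\beta_\Gamma(r)$ is the least size of an $r$-corrector of type $\Gamma$, or $\infty$ if there is none. We omit $\Gamma$ when it is clear. The function $\beta$ is nondecreasing, and $\beta(r)\ge 2r+1$ by (P1). Our main result is the following.

**Theorem 2.** *Let $\Gamma$ be a regular model type. Parameterized by $s+\Delta$, the problem $\Gamma$-MMS is fixed-parameter tractable if $\beta_\Gamma(r)=O(r)$, and W[1]-hard otherwise.*

The next two subsections prove the two halves in quantitative form.

### 4.1. The Algorithm

Define

$$\varrho(t)=\min\{r\ge1:\beta(r)\ge t\}\qquad\text{and}\qquad\kappa(s)=\max_{t\in[s]}\frac{t}{\varrho(t)}.$$

Note that $t\le\beta(\varrho(t))$ and $\varrho(t)\le t$.

Fix a negative example $e_0$ and a positive example $e_1$, and let $X=\delta(e_0,e_1)$. The *noise* of an example $e$ is the set $D(e)=\delta(e,e_{\mu(e)})$, which has at most $\Delta$ elements. The next lemma shows that $X$ cannot be large if the optimum is large.

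**Lemma 3.** *If $C$ has no model of type $\Gamma$ and size less than $t$, then $|X|\le t\Delta\|C\|^{1/\varrho(t)}$.*

*Proof.* Let $r=\varrho(t)$. For $r=1$ the claim follows from $|X|\le\|C\|$. Let $r\ge2$ and suppose that $|X|>t\Delta\|C\|^{1/r}$. By the choice of $r$, there is an $(r-1)$-corrector $M$ of size less than $t$. It has fewer than $t$ features by (P1).

Choose an injection $\psi:F(M)\to X$ uniformly at random. Any given $r$ features are all mapped into a given set $D(e)$ with probability at most $(\Delta/|X|)^r$. Hence the probability that some $D(e)$ contains at least $r$ features of the image is at most

$$|E|\,t^r(\Delta/|X|)^r<1.$$

Fix a $\psi$ for which this does not happen. Rename the features of $M$ according to $\psi$, and negate those features $f$ with $e_1(f)=0$. On any example $e$, all but at most $r-1$ inputs of the corrector now equal $\mu(e)$. By (P2), we obtain a model for $C$ of size less than $t$, a contradiction. □

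Let $T$ be a model with $F(T)\subseteq[t]$. A *placement* of $T$ is a map $\varphi:F(T)\to F\cup\{0,1\}$ that uses each feature of $F$ at most once. We write $T^\varphi$ for the model obtained by substituting $\varphi(i)$ for each $i$.

**Algorithm 1:** Computing a smallest model of a regular type $\Gamma$.

```
 1: function FindSmallest(C, s)
 2:   for t = 1, ..., s do
 3:     for every model T of size at most t with F(T) ⊆ [t] do
 4:       for every placement φ of T with values in X ∪ {0,1} do
 5:         Repair(T, φ)
 6:   report that no model of size at most s exists

 7: procedure Repair(T, φ)
 8:   if T^φ is a model for C then output T^φ and halt
 9:   e ← an example not classified correctly by T^φ
10:   for every i with φ(i) ∈ {0,1} and every f ∈ D(e) unused by φ do
11:     Repair(T, φ with φ(i) changed to f)
```

**Theorem 4.** *For every regular type $\Gamma$, the problem $\Gamma$-MMS can be solved in time $L(s)^{O(1)}(2s\Delta)^{O(s)}\|C\|^{\kappa(s)+O(1)}$.*

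*Proof.* We use Algorithm 1. Any output in round $t$ is a model for $C$ of size at most $t$. For correctness, it suffices to show that round $t$ produces an output whenever such a model exists.

By (P1) and (P2), such a model is equivalent to $T^\psi$ for some $T$ listed in Line 3 and some injection $\psi:F(T)\to F$. Call a placement $\varphi$ *faithful* if every $i\in F(T)$ satisfies one of the following:

- $\varphi(i)=\psi(i)$, or
- $\psi(i)\notin X$, and $\varphi(i)$ is the common value of $e_0$ and $e_1$ on $\psi(i)$.

Line 4 tries the faithful placement that uses the second option whenever $\psi(i)\notin X$.

Suppose that $\varphi$ is faithful and $T^\varphi$ fails on $e$. Since $T^\psi$ is correct on $e$, there is an $i$ such that $\varphi(i)$ is a constant different from $e(\psi(i))$. This constant equals $e_{\mu(e)}(\psi(i))$, so $\psi(i)\in D(e)$. Moreover, $\varphi$ does not use $\psi(i)$, because $\psi$ is injective. Thus Line 11 tries a faithful placement with one constant fewer. The algorithm therefore halts, at the latest on reaching $\psi$.

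We turn to the run-time. Round $t$ is reached only if $C$ has no model of size less than $t$. By Lemma 3, Line 4 then tries at most

$$(|X|+2)^t\le(3t\Delta)^t\|C\|^{t/\varrho(t)}$$

placements for each of at most $L(t)$ models. Each placement starts a search tree of depth at most $t$, with at most $t\Delta$ children per node. Every node takes time polynomial in $L(t)+\|C\|$. Summing over $t\le s$ gives the bound. □

The algorithm does not need to know $\beta$. Also, since $|X|\le\delta$ and $\Delta\le2\delta$, it runs in time $(2s\delta)^{O(s)}\|C\|^{O(1)}$ for all standard types. For BDDs and their ensembles, the parameter dependence in [14] is $\delta^s2^{O(s^2)}$.

### 4.2. The Reduction

**Lemma 5.** *Let $\Gamma$ be regular. Given a PSI instance and a positive integer $\ell\ge h(K)$ with $\beta(10\ell)>10K\ell$, one can construct an equivalent instance $(C,s)$ of $\Gamma$-MMS in time $(2K\ell)^{O(\ell)}N^{O(1)}$. This instance has $s\le10K\ell$ and $\Delta\le60\ell+2$.*

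*Proof.* Let $k=|V(H)|\le2K$, and set

$$r=10\ell,\qquad n_0=K(4\ell+1)+2\ell k,\qquad s=n_0+\ell.$$

Then $s\le10K\ell<\beta(r)$.

*Encoding the vertices.* We use a Reed–Solomon code over a small alphabet, so that we can afford to list all sets of $r$ features. Choose a prime $p$ with $p_0<p\le2p_0$, where $p_0=\max\{2\ell,N^{1/\ell}\}$. Then $N\le p^\ell\le(4\ell)^\ell N$. Assign to the vertices $v$ of $G$ distinct polynomials $g_v$ over $\mathbb F_p$ of degree less than $\ell$. Let

$$P=[2\ell]\times\mathbb F_p,\qquad W(v)=\{(t,g_v(t)):t\in[2\ell]\}\subseteq P.$$

Two of these polynomials agree on at most $\ell-1$ points. Hence

$$|W(v)|=2\ell\quad\text{and}\quad|W(u)\cup W(v)|\ge3\ell+1\ \text{ for }u\ne v.\tag{1}$$

*Features.* The instance has the following features:

- for every edge $a$ of $H$, an address $z_a$ and a *block* $X_a=\{x_{a,i,\pi}:i\in a,\ \pi\in P\}$;
- for every $i\in V(H)$ and $\pi\in P$, a *flag* $y_{i,\pi}$;
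- $2r+1$ padding features.

Let $X^*$ be the set of all block and padding features. The flag of $x=x_{a,i,\pi}$ is $y(x)=y_{i,\pi}$, and we extend this notation to sets. For $a=ij$ and an edge $uv$ of $G$ with $u\in V_i$ and $v\in V_j$, the *key* of $uv$ is

$$\{x_{a,i,\pi}:\pi\in W(u)\}\cup\{x_{a,j,\pi}:\pi\in W(v)\}.$$

It is a subset of $X_a$ of size $4\ell$.

*Examples.* For every edge $a$ of $H$ and every $R\subseteq X_a$ with $|R|\le r$, we introduce the following labeled sets of features, called the *patterns* of $a$:

- **(A)** the set $R$, with label 0;
- **(B)** the set $\{z_a\}\cup R$, with label 0, provided that $R$ contains no key;
- **(C)** the set $\{z_a\}\cup(X_a\setminus R)\cup y(R)$, with label 1.

A pattern $Q$ of $a$ with label $c$ contributes, with label $c$, every example that meets two conditions. On $X^*\setminus X_a$, the example has value $c$ with at most $r$ exceptions. Among all other features, it has value 1 exactly on $Q$. The padding features ensure that no example receives both labels.

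Every negative example is within distance $2r+1$ of the all-zero vector. Every positive example is within distance $3r+1$ of the indicator vector of $X^*$. Thus $\Delta\le6r+2=60\ell+2$. There are $O(K\ell p)$ features and at most

$$3K(|X^*|+1)^{2r}\le(2K\ell)^{O(\ell)}N^{20}$$

examples, which gives the stated construction time.

*Forward direction.* Let $(v_i)_{i\in V(H)}$ solve the PSI instance. Let

$$B_0=\{y_{i,\pi}:i\in V(H),\ \pi\in W(v_i)\},$$

and let $B_a$ be the key of $v_iv_j$ for $a=ij$. Together with the addresses, these sets contain $n_0$ features. By (P4), they have a selector of size at most $n_0+h(K)\le s$.

Every example has at most one address set, so the selector behaves like its formula. Examples from (A) have no flag and no address set. Examples from (B) have no flag set and falsify the conjunction of $B_a$. Both kinds receive output 0.

Consider an example from (C). If $R\cap B_a=\emptyset$, it satisfies the term containing $z_a$. Otherwise, take $x\in R\cap B_a$; the flag $y(x)\in B_0$ has value 1. In both cases the output is 1.

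*Reverse direction.* Let $M$ be a model for $C$ of size at most $s$, and let $S=F(M)$. By (P1), $|S|\le s$. We first show the following.

> $(*)$ If $Q_0$ and $Q_1$ are patterns of the same edge $a$ with labels 0 and 1, then $S\cap Q_0\ne S\cap Q_1$.

Suppose not. Then all examples contributed by $Q_0$ and $Q_1$ agree on those features of $S$ that lie outside $X^*\setminus X_a$. Substitute these common values in $M$. The resulting model $M'$ uses only features in $X^*\setminus X_a$. Any assignment to its features that equals $c$ with at most $r$ exceptions extends to an example contributed by $Q_c$, so $M'$ outputs $c$ on it. Hence $M'$ is an $r$-corrector of size at most $s<\beta(r)$. This contradiction proves $(*)$.

Let $S_a=S\cap X_a$. Call an edge $a$ *light* if $|S_a|\le r$, and *heavy* otherwise. We claim that for a light edge $a$, the set $S$ contains $z_a$, some key in $X_a$, and all flags of that key.

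For the address, compare pattern (A) for $S_a$ with pattern (C) for $\emptyset$. Within $S$ they can differ only in $z_a$, so $z_a\in S$ by $(*)$.

For the key, let $R=\{x\in S_a:y(x)\notin S\}$. If $S_a\setminus R$ contained no key, then pattern (B) for $S_a\setminus R$ would exist. Both this pattern and pattern (C) for $R$ would meet $S$ in exactly $\{z_a\}\cup(S_a\setminus R)$, contradicting $(*)$. Thus $S_a\setminus R$ contains a key, whose flags lie in $S$ by the definition of $R$. This proves the claim.

Suppose that there are $q\ge1$ heavy edges. Each has at least $10\ell+1$ features of $S$ in its block. Each light edge accounts for at least $4\ell+1$ features of $S$ through its block and address. At least $k-2q$ vertices $i$ of $H$ lie on a light edge, and each has at least $2\ell$ flags $y_{i,\pi}$ in $S$. Therefore

$$|S|\ge q(10\ell+1)+(K-q)(4\ell+1)+2\ell(k-2q)=n_0+2\ell q>s,$$

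which is impossible. So all edges are light.

For every edge of $H$, choose an edge of $G$ whose key is as in the claim. Suppose that two chosen edges have different endpoints in the same part $V_i$. By (1), $S$ then contains at least $3\ell+1$ flags $y_{i,\pi}$, and the same count gives $|S|\ge n_0+\ell+1>s$. Hence the chosen edges use exactly one vertex of each part, and these vertices solve the PSI instance. □

*Proof of Theorem 2.* Suppose that $\beta(r)\le cr$ for a constant $c$ and all $r\ge1$. Then $t\le\beta(\varrho(t))\le c\varrho(t)$, so $\kappa(s)\le c$. Theorem 4 gives fixed-parameter tractability.

Otherwise, for every $K$ there are arbitrarily large $r$ with $\beta(r)>2Kr$. Take such an $r\ge10\max\{1,h(K)\}$ and let $\ell=\lceil r/10\rceil$. Then $\ell\ge h(K)$ and

$$\beta(10\ell)\ge\beta(r)>2Kr\ge10K\ell.$$

The least $\ell$ satisfying the conditions of Lemma 5 can be computed from $K$: by (P1)–(P3), we can list all models of size at most $10K\ell$ up to renaming and test whether one is a $10\ell$-corrector. With this $\ell$, Lemma 5 is a parameterized reduction from PSI. □

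## 5. Decision Sets, Decision Lists, and Decision Trees

It remains to determine the correction sizes. A partial assignment *decides* a model if all its completions receive the same output. No assignment to at most $r$ features decides an $r$-corrector, since completing it with zeros gives output 0 and completing it with ones gives output 1.

**Lemma 6.** *Every DS, DL, or DT of size $t$ is decided by an assignment to at most $\sqrt{2t}$ features. For a DT, $\log_2t$ features suffice.*

*Proof.* In a DT, first bypass tests of features already tested higher up. Then follow a shortest path to a leaf. It has length at most $\log_2t\le\sqrt{2t}$.

A DS can be written as a DL with the same literals. So consider a DL with at most $t$ literals, and delete its contradictory terms. Let $r=\lfloor\sqrt{2t}\rfloor$ and suppose that no assignment to at most $r$ features decides the list.

We build an assignment $\tau$ in steps $i=0,\dots,r$, where $\tau$ fixes $i$ features before step $i$. Take the first term not falsified by $\tau$, which exists because the last term is empty. It has more than $r-i$ unassigned literals, since otherwise satisfying them would decide the list. Falsify one of these literals. The steps visit distinct terms, which together contain at least

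$$(r+1)+r+\dots+1>(r+1)^2/2>t$$

literals, a contradiction. □

**Lemma 7.** *For DSs and DLs, $r^2/2<\beta(r)\le(r+2)^2$. For DTs, $2^{r+1}\le\beta(r)\le2^{2r+1}$.*

*Proof.* The lower bounds follow from Lemma 6. For the upper bounds, take the disjunction of $r+1$ disjoint terms, each with $r+1$ positive literals. Setting $r$ features to 1 cannot satisfy a term, and setting $r$ features to 0 cannot falsify every term. This corrector has size $(r+1)^2+1$ as a DS and $(r+1)(r+2)+1$ as a DL. For DTs, use the complete tree for the majority of $2r+1$ features. □

For DSs and DLs we obtain $t\le9\varrho(t)^2$, and so $\kappa(s)\le3\sqrt s$. For DTs we obtain $t\le8^{\varrho(t)}$, and so $\kappa(s)=O(s/\log s)$. Theorems 2 and 4 now yield the following.

**Corollary 8.** *DS-MMS, DL-MMS, and DT-MMS are W[1]-hard parameterized by $s+\Delta$. The first two can be solved in time $(2s\Delta)^{O(s)}\|C\|^{O(\sqrt s)}$, and the third in time $(2s\Delta)^{O(s)}\|C\|^{O(s/\log s)}$.*

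## 6. Binary Decision Diagrams

We start with ordered and free diagrams, to which the argument of Moore and Shannon [13] applies.

**Lemma 9.** *For OBDDs and FBDDs, $\beta(r)=(r+1)^2+2$.*

*Proof.* The majority of $2r+1$ features has an OBDD with inner nodes $(i,j)\in\{0,\dots,r\}^2$, which record the numbers of zeros and ones read so far. This gives the upper bound.

Now consider a free $r$-corrector. For a reachable node $v$, let $d(v)$ be the least number of 1-arcs on a path from the root to $v$. Since the diagram is free, every such path is followed by the input that is 1 exactly on the features of its 1-arcs. Hence $d(t_1)\ge r+1$.

Fix $i\in\{0,\dots,r\}$, and let $U_i$ be the set of inner nodes with $d(v)=i$. On any path from the root to $t_1$, the first arc entering a node with $d>i$ is a 1-arc leaving $U_i$. The diagram therefore outputs 0 on the input that is 0 on the features tested in $U_i$ and 1 elsewhere. It follows that $|U_i|\ge r+1$. Summing over $i$ and adding the sinks gives the lower bound. □

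**Corollary 10.** *OBDD-MMS and FBDD-MMS are W[1]-hard parameterized by $s+\Delta$ and can be solved in time $(2s\Delta)^{O(s)}\|C\|^{O(\sqrt s)}$.*

Repeated tests make correction cheaper. Sinha and Thathachar [16] construct BDDs of size $O(n\log^3n)$ for the majority of $n$ bits. Thus $\beta_{\mathrm{BDD}}(r)=O(r\log^3r)$. Since $t\le\beta(\varrho(t))$ and $\varrho(t)\le t$, this gives $\kappa(s)=O(\log^3s)$.

The *$\varepsilon$-promise majority* problem asks to reject the $n$-bit inputs with at most $\varepsilon n$ ones and to accept those with at most $\varepsilon n$ zeros.

**Corollary 11.** *BDD-MMS can be solved in time $(2s\Delta)^{O(s)}\|C\|^{O(\log^3s)}$. Parameterized by $s+\Delta$, it is fixed-parameter tractable if $\varepsilon$-promise majority has BDDs of size $O(n)$ for some $\varepsilon>0$, and W[1]-hard otherwise.*

*Proof.* By Theorems 2 and 4, it suffices to show that the stated condition is equivalent to $\beta(r)=O(r)$. A BDD for $\varepsilon$-promise majority on $\lceil r/\varepsilon\rceil$ bits is an $r$-corrector. Conversely, suppose that $\beta(r)\le cr$ for all $r\ge1$. For $n\ge c$, a smallest $\lfloor n/c\rfloor$-corrector has size at most $n$ and solves $\frac1{2c}$-promise majority on $n$ bits. □

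## 7. Ensembles

A model that outputs the value of one feature has size at most 3 in each of our six types. An ensemble of $2r+1$ such models on distinct features is an $r$-corrector. Hence $\beta(r)\le6r+3$ and $\kappa(s)\le9$.

**Corollary 12.** *For ensembles of DSs, DLs, DTs, OBDDs, FBDDs, or BDDs, the problem $\Gamma$-MMS can be solved in time $(2s\Delta)^{O(s)}\|C\|^{O(1)}$. If $\delta>2\Delta$, a smallest ensemble can be found in time $(2\Delta)^{O(\Delta)}\|C\|^{O(1)}$.*

*Proof.* The first statement follows from Theorem 4. For the second, choose $e_0$ and $e_1$ at distance $\delta$, and take any $2\Delta+1$ features on which they differ. Every example $e$ agrees with $e_{\mu(e)}$ on a majority of these features. So there is an ensemble for $C$ of size at most $6\Delta+3$, and we use this value as $s$. □

It is essential that the number of members is unrestricted.

**Corollary 13.** *Fix $q\ge1$. For ensembles of at most $q$ DSs, DLs, or DTs, the problem $\Gamma$-MMS is W[1]-hard parameterized by $s+\Delta$.*

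*Proof.* The proof of Observation 1 shows that these types are regular. Given such an ensemble of size $t$, apply Lemma 6 to its members in turn, each time substituting the values fixed so far. This decides the ensemble by fixing at most $q\sqrt{2t}$ features. Thus $\beta(r)>r^2/(2q^2)$, and Theorem 2 applies. □

## 8. Completing the Picture: Almost Optimal Exponents

We now show that the exponents in Corollaries 8 and 10 cannot be improved by a power of $s$. We avoid the Exponential Time Hypothesis, whose refutation has recently been reported, and use the size formulation of *Weak ETH* instead (see [12] for both). It states that there is no $\varepsilon>0$ for which satisfiability of 3-CNF formulas with $m$ clauses can be decided in time $2^{O(m^{1-\varepsilon})}$.

We need a version of the routing arguments in [4, 10]. It rests on the following classical property of Beneš networks [2]. Every permutation of $\{0,\dots,2^q-1\}$ can be written, in polynomial time, as a product of $2q-1$ steps. Each step has an associated binary digit and swaps some disjoint pairs of numbers that differ only in this digit.

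**Lemma 14.** *Fix a rational $\gamma\in(0,1)$. A 3-CNF formula with $m$ clauses can be transformed, in time $2^{O(m^{1-\gamma})}$, into an equivalent PSI instance with $K=O(m^\gamma\log m)$ and $N=2^{O(m^{1-\gamma})}$.*

*Proof.* We may assume that $m$ is large. Let $2^q$ be the least power of two that is at least $4m$. Place the variable occurrences of clause $j\in\{0,\dots,m-1\}$ at positions $4j$, $4j+1$, and $4j+2$. Let $\sigma$ permute the occurrences of each variable cyclically and fix the unused positions. The formula is satisfiable if and only if some string $w_0\in\{0,1\}^{2^q}$ is invariant under $\sigma$ and satisfies every clause on its positions.

Decompose $\sigma$ as above. Introduce strings $w_1,\dots,w_{2q-1}$, require $w_i$ to result from $w_{i-1}$ by step $i$, and require $w_{2q-1}=w_0$. All these requirements are equalities between two bits. Cut each string into $2^{\lfloor\gamma q\rfloor}$ equal intervals. They have length $O(m^{1-\gamma})$, and each clause lies within one interval.

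The intervals are the vertices of $H$, and two are adjacent if an equality links them. No interval is isolated. An interval of $w_i$ is linked to at most two intervals of $w_{i-1}$, so $K=O(m^\gamma\log m)$.

The part of $G$ for an interval consists of its possible contents. For intervals of $w_0$, we keep only contents satisfying the clauses inside. Contents of adjacent intervals are joined if they satisfy all equalities between them. The solutions of this PSI instance correspond exactly to the required strings. □

**Theorem 15.** *Assume Weak ETH, and let $0<\varepsilon<1/2$. Then DT-MMS cannot be solved in time $2^{(s+\Delta)^{O(1)}}\|C\|^{O(s^{1-\varepsilon})}$. For DSs, DLs, OBDDs, and FBDDs, $\Gamma$-MMS cannot be solved in time $2^{(s+\Delta)^{O(1)}}\|C\|^{O(s^{1/2-\varepsilon})}$.*

*Proof.* Apply Lemma 5 with $\ell=\lceil\log_2(2K)\rceil$ for DTs, and with $\ell=K+2$ for the other four types. Its conditions hold by Observation 1 and Lemmas 7 and 9. We obtain $s=O(K\log K)$ for DTs and $s=O(K^2)$ otherwise. In both cases, $\Delta=O(K)$ and $\|C\|\le2^{O(K^2)}N^{O(1)}$.

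An algorithm as in the statement would therefore solve PSI in time $2^{O(K^c)}N^{O(K^{1-\varepsilon/2})}$ for some integer $c\ge1$. Combine it with Lemma 14 for $\gamma=1/(2c)$. The logarithm of the resulting run-time for 3-SAT is

$$O\big(m^{1/2}\log^cm+m^{1-\gamma\varepsilon/2}\log m\big),$$

which contradicts Weak ETH. □

## 9. Conclusion

When each class is a cluster, the parameterized complexity of finding a smallest model is determined by the cost of correcting errors in that model type. Majority voting makes this cost linear. As a result, minimizing ensembles is fixed-parameter tractable even though minimizing a single tree, set, or list is W[1]-hard.

Two questions remain. The first is whether promise majority has branching programs of linear size; by Corollary 11, either answer would classify unrestricted BDDs. The second is whether ensembles remain tractable when each class is a union of a constant number of clusters. Lemma 3 does not carry over directly, because the label need no longer be the majority vote of a single group of features.
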